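# Sharp Oracle Inequalities for Finite State Approximations of Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose the states of a finite approximation to a discounted robust Markov decision process with countably many states, $m\ge2$ actions, bounded rewards and state-action rectangular uncertainty. A scheme reads states one at a time and must bracket the value at the initial state. Its error after $tk$ states is compared with that of the best $k$ states chosen in hindsight. For every class of uncertainty sets satisfying three mild structural conditions, we determine the minimax excess error of deterministic schemes, for large $k$ and up to a factor depending only on the discount $\beta$. It is
$$\max\{\Psi(t),\ t^{-\log(1/\beta)/\log m}\},$$
where $\Psi(t)$ is the best discounted probability with which nature can transmit one of $t$ messages through its choice of transitions. The polynomial exponent of $\Psi$ is determined by a Rényi capacity, and randomization does not improve the exponent of the excess error. For likelihood ratio balls of radius $C$, ambiguity changes the order of the excess error exactly when $C>\max\{m,1/\beta\}$. For Kullback–Leibler balls the order is $1/\log t$, and for total variation balls the excess error does not vanish.

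**Keywords:** Robust Markov decision processes; Finite state approximations; Oracle inequalities; Rényi capacity.

## 1 Introduction

Markov decision processes (MDPs) with countably many states are usually solved by keeping finitely many of them. Classical convergence theorems keep the first $n$ states of a given enumeration [13, 18]. Uğurlu [17] carries this scheme over to robust MDPs in which nature may replace a nominal transition law $p$ by any law $q\le Cp$. He obtains a rate under uniform tightness and the condition $\beta C<1$, and argues that ambiguity makes finite approximation fundamentally harder unless the discount compensates for it. Convergence itself does not need that condition (see Example 4.1). The underlying question remains: how much harder does ambiguity make it to find a good finite approximation?

A fixed enumeration cannot answer this question, since the states that matter may come arbitrarily late in it. We therefore let a scheme choose its states adaptively, and compare it with the best truncation *of the same model*. Adaptive choices are common in planning and verification [5, 12, 15, 16]. The guarantees there concern correctness, or are stated through a near-optimality measure of a search tree. Finding a smallest set of states that is rarely left is NP-hard [15]. Monte Carlo methods [4] avoid the choice of states, but their guarantees are statistical. The closest results we know are those of Charikar et al. [6] and Cicalese and Laber [7], who compete with the cheapest certificate when evaluating a known finite function, such as a deterministic game tree. Here the transition structure is unknown, stochastic and infinite, and it may contain cycles.

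We show that the price of not knowing the right states is the value of a channel coding problem. Under Assumption 2.1, a deterministic scheme that reads $tk$ states has error at most that of the best $k$ states plus $10\,\Phi(t)$, where $\Phi$ is the maximum displayed in the abstract (Theorem 3.1). No tightness, bounded branching or relation between discount and ambiguity is assumed. As $k\to\infty$, no deterministic scheme can replace this remainder by less than $\beta^3\Phi(t)/6$ (Theorem 3.2). Theorem 3.3 computes the exponent, and Theorem 3.4 shows that randomized schemes have the same exponent. For the usual balls, Theorem 4.1 gives the following orders.

| Uncertainty ball | Order of $\Phi(t)$ as $t\to\infty$ |
|---|---|
| likelihood ratio, $C\ge1$ | $t^{-\log(1/\beta)/\log\max\{C,\ m,\ 1/\beta\}}$ |
| $\chi^2$, radius $\rho>0$ | $t^{-\log(1/\beta)/\log\max\{1+\rho,\ m,\ 1/\beta^2\}}$ |
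| Kullback–Leibler, $\rho>0$ | $1/\log t$ |
| total variation, $0<\rho<1$ | $1$ |

Nature and the controller enter through a maximum, so their costs do not multiply. Moreover, ambiguity affects only the upper end of the bracket. The policy produced by the scheme satisfies an oracle inequality with a polynomial remainder for every class, including total variation balls.

## 2 Decision Model

The state space is $S=\{0,1,2,\dots\}$, the action space is $A=\{1,\dots,m\}$ with $m\ge2$, and $0<\beta<1$. The initial state $x_0$ is fixed, and rewards are given by $r:S\times A\to[-1,1]$. We write $\mathcal P(Y)$ for the probability measures on a countable set $Y$, $q\cdot u=\sum_yq(y)u(y)$, and $[t]=\{1,\dots,t\}$. The numbers $k,n,t$ are positive integers.

### 2.1 Uncertainty Sets

An *ambiguity class* $\mathfrak K$ assigns to every nonempty countable set $Y$ a family $\mathfrak K(Y)$ of nonempty subsets of $\mathcal P(Y)$. A *model* consists of the rewards and a set $\mathcal K_{xa}\in\mathfrak K(S)$ for each pair $(x,a)$. The following assumption is in force throughout.

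**Assumption 2.1.**

*(A1) If $Q\in\mathfrak K(Y)$, then the image of $Q$ under any map $Y\to Y'$ belongs to $\mathfrak K(Y')$.*

*(A2) If $Y$ is finite, every member of $\mathfrak K(Y)$ is closed.*

*(A3) There are $\theta\in(0,1)$ and sets $\mathcal D_\ell\in\mathfrak K([\ell])$, $\ell\ge1$, such that $\mathcal D_\ell$ contains the uniform law, and $q(E)\le1-\theta$ whenever $q\in\mathcal D_\ell$ and $|E|\le\theta\ell$.*

Condition (A1) lets us relabel and merge successors. In particular, deterministic transitions and absorbing states are allowed. Condition (A3) provides transitions that nature cannot concentrate completely on a small fraction of the successors.

**Remark 2.1.** Any collection of sets that are compact in total variation generates such a class, after adding all images and all singletons. This covers interval sets and polytopes with finite support, and turn-based stochastic games.

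The assumption also holds for each of the following classes. The radius is fixed, the centre $p$ is arbitrary, and the ball consists of the laws $q\ll p$ with, respectively,
$$q\le Cp,\qquad \sum_y\frac{(q(y)-p(y))^2}{p(y)}\le\rho,\qquad \sum_yq(y)\log\frac{q(y)}{p(y)}\le\rho,\qquad \frac12\sum_y|q(y)-p(y)|\le\rho<1. \tag{2.1}$$
Here $C\ge1$ and $\rho>0$. Indeed, by Jensen's inequality a map $g$ sends the ball around $p$ into the ball around the image $p'$ of $p$. It is onto, because $q'$ lifts to $q(y)=p(y)q'(g(y))/p'(g(y))$. Condition (A2) is clear. For (A3), take the ball around the uniform law and $\theta$ small. If $p(E)\le\theta$, then $q(E)$ is at most $C\theta$, $\theta+\sqrt{\rho\theta}$, $(\rho+\log2)/\log(1/\theta)$ and $\theta+\rho$, respectively.

### 2.2 Value Function

The normalized robust value $v^*$ is the bounded fixed point of the monotone $\beta$-contraction
$$Tu(x)=\max_{a\in A}\Big\{(1-\beta)r(x,a)+\beta\inf_{q\in\mathcal K_{xa}}q\cdot u\Big\}; \tag{2.2}$$
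see [14]. The value $v^f$ of a stationary policy $f$ is defined by fixing $a=f(x)$ in (2.2). By (A1) and (A2), the infimum is attained whenever $u$ takes finitely many values.

For a finite set $F\subset S$, let $U_F$ and $L_F$ solve $u=Tu$ on $F$, with $U_F=1$ and $L_F=-1$ outside $F$. Since $T$ is monotone and preserves the range $[-1,1]$,
$$L_F\le L_{F'}\le v^*\le U_{F'}\le U_F\qquad\text{for }F\subset F'. \tag{2.3}$$
The *error* of $F$ and the *best $k$-state error* are
$$\Delta(F)=U_F(x_0)-L_F(x_0),\qquad e_k=\inf_{|G|\le k}\Delta(G).$$
Both $U_F(x_0)$ and $L_F(x_0)$ are values of models that agree with the given one on $F$: make all other states absorbing, with reward $1$ or $-1$. Thus no method that uses only the data on $F$ can guarantee a bracket shorter than $\Delta(F)$, however it treats the boundary.

A *scheme* reads distinct states one at a time. Reading $x$ reveals $r(x,a)$ and $\mathcal K_{xa}$ for all $a$. The next state may be any state, chosen on the basis of everything seen so far. Let $F_n$ be the set of the first $n$ states read. The minimax excess error is
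$$\mathcal R(k,n)=\inf_{\text{deterministic schemes}}\ \sup_{\text{models}}\ \{\Delta(F_n)-e_k\}.$$
We define $\mathcal R^{\rm ran}(k,n)$ in the same way, with randomized schemes and $\mathbb E\,\Delta(F_n)$. The cost of a scheme is the number of states read; computation is not counted.

We will use the following *comparison principle*. Suppose that $g$ is bounded, that $g\le0$ outside $F$, and that for each $x\in F$ some law $q_x$ satisfies $g(x)\le\beta\,q_x\cdot g$. Then $\sup g^+\le\beta\sup g^+$, so $g\le0$.

### 2.3 Discounted Codes

A *code with $t$ messages* consists of a finite set $V$ of nodes, a disjoint set $[t]$ of terminals, a start $o\in V\cup[t]$, and a set $Q_x\in\mathfrak K(V\cup[t])$ for each node $x$. Nature sends message $j$ by steering the chain to terminal $j$. Its best discounted probability of success solves
$$s_j(i)=\mathbf 1\{i=j\}\quad(i\in[t]),\qquad s_j(x)=\beta\max_{q\in Q_x}q\cdot s_j\quad(x\in V).$$
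Define
$$\Psi(t)=\sup_{\text{codes}}\frac1t\sum_{j=1}^ts_j(o),\qquad \lambda=\frac{\log(1/\beta)}{\log m},\qquad \Phi(t)=\max\{\Psi(t),t^{-\lambda}\}, \tag{2.4}$$
and put $\bar\lambda=\min\{1,\lambda\}$.

**Lemma 2.1.** *(i) The function $\Psi$ is nonincreasing, $1/t\le\Psi(t)\le1$, and $\Psi(tt')\ge\Psi(t)\Psi(t')$. The limit*
$$\sigma=\lim_{t\to\infty}\frac{\log(1/\Psi(t))}{\log t}\in[0,1]$$
*exists, and $\Psi(t)\le t^{-\sigma}$ for all $t$.*

*(ii) If $\delta<\beta\Psi(t)/2$, some code with $t$ messages has $s_j(o)\ge\delta$ for every $j$.*

*Proof.* (i) Starting at a terminal gives $\Psi(t)\ge1/t$. Turning the least successful terminal into an absorbing node does not decrease the average, which gives monotonicity. Two codes can be *concatenated* by replacing every terminal of the first with the start of a fresh copy of the second. Success probabilities then multiply, so $\Psi(tt')\ge\Psi(t)\Psi(t')$.

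Consequently $\Psi(t)\ge\Psi(K)^{\lceil\log t/\log K\rceil}$ for all $K\ge2$. Hence the limit exists and equals $\inf_{K\ge2}\log(1/\Psi(K))/\log K$.

(ii) Take a code whose average success $\bar s>0$ satisfies $\beta\bar s/2\ge\delta$. Put $n_j=\lfloor2s_j(o)/\bar s\rfloor$, so that $\sum_jn_j\ge t$. Whenever $n_j\ge1$, replace terminal $j$ with a node that moves by $\mathcal D_{n_j}$ to $n_j$ new terminals. Each new terminal has success at least $\beta s_j(o)/n_j\ge\delta$. Keep $t$ of them, and turn all other terminals into absorbing nodes. $\square$

## 3 Finite Dimensional Scheme

The scheme attaches a probability measure $\nu_j$ on $S\setminus F_j$ to the current set $F_j$, and selects the next state by accumulating credit. Start with $F_0=\emptyset$ and $z_0=0$, and put
$$\tau_j=\min_{y:\,\nu_j(y)>0}\frac{1-z_j(y)}{\nu_j(y)},\qquad z_{j+1}=z_j+\tau_j\nu_j. \tag{3.1}$$
The scheme reads the smallest state that attains the minimum. One exists because $z_j$ and $\nu_j$ are summable. This is the primal–dual rule for covering problems [3], which is used against certificates in [7].

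**Lemma 3.1.** *For every finite $G\subset S$ and every $n$, some $j<n$ has $\nu_j(G)\le|G|/n$.*

*Proof.* We have $z_n\le1$ everywhere and $z_n=1$ on $F_n$. Hence $\sum_{j<n}\tau_j\ge n$, whereas $\sum_{j<n}\tau_j\nu_j(G)\le|G|$. $\square$

It remains to choose $\nu_j$ so that every set that could substantially improve the bracket has substantial mass. We treat the two ends of the bracket separately.

**The lower end.** For $x\in F$ and $a\in A$, choose $q_{xa}\in\mathcal K_{xa}$ minimizing $q\cdot L_F$. Run the chain with transition laws $m^{-1}\sum_aq_{xa}$ from $x_0$. Let $\nu_F^-(y)$ be the undiscounted probability that its first state outside $F$ is $y$.

**The upper end.** For $x\in F$, let $f_F^+(x)$ attain the maximum in $TU_F(x)$. A *selection* $\xi$ is a choice of $q_x\in\mathcal K_{x,f_F^+(x)}$ for each $x\in F$. Its discounted exit measure is
$$\mu_\xi(y)=\mathbb E^\xi_{x_0}\big[\beta^\tau\mathbf 1\{\tau<\infty,\ X_\tau=y\}\big],\qquad \tau=\inf\{i\ge0:X_i\notin F\}.$$
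We do not know which selection will matter once more states have been read. The next lemma controls all of them with one measure.

**Lemma 3.2.** *For every finite $F$ and every $t$, there is a measure $\nu_F^+$ on $S\setminus F$, of mass at most one and determined by the data on $F$, such that*
$$\mu_\xi(G)\le\Psi(t)\big(1+t\,\nu_F^+(G)\big)\qquad\text{for all selections }\xi\text{ and all }G\subset S. \tag{3.2}$$

*Proof.* Take any selections $\xi_1,\dots,\xi_t$. Label each $y\notin F$ with an index $j$ maximizing $\mu_{\xi_j}(y)$, and merge the states that have the same label. By (A1), this gives a code with node set $F$. Sending message $j$ by means of $\xi_j$ shows that
$$\sum_{y\notin F}\max_{j\le t}\mu_{\xi_j}(y)\le t\Psi(t). \tag{3.3}$$

Now start with $\omega=0$. As long as some selection satisfies $\sum_y(\mu_\xi(y)-\omega(y))^+>\Psi(t)$, replace $\omega$ with $\max\{\omega,\mu_\xi\}$. Each replacement adds more than $\Psi(t)$ to the mass of $\omega$. By (3.3), there are fewer than $t$ replacements, and the final mass is at most $t\Psi(t)$. At the end, $\mu_\xi(G)\le\omega(G)+\Psi(t)$ for all $\xi$ and $G$. Take $\nu_F^+=\omega/(t\Psi(t))$. $\square$

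This greedy construction is in the spirit of Feinstein's maximal codes [11] and of the submodular view of channel coding in [2].

We complete the scheme by setting $\nu_j=\frac12(\nu^+_{F_j}+\nu^-_{F_j})$ and placing any missing mass on the smallest unread state. The scheme depends on $t$ but not on $k$.

**Theorem 3.1.** *For every model, every $k$ and every $G$ with $|G|\le k$, the set $F=F_{tk}$ satisfies*
$$U_F(x_0)\le U_G(x_0)+6\Psi(t),\qquad L_F(x_0)\ge L_G(x_0)-4t^{-\bar\lambda}. \tag{3.4}$$
*In particular,*
$$\Delta(F_{tk})\le e_k+10\,\Phi(t).$$
*Moreover, any policy $f$ that attains the maximum in $TL_F$ on $F$ satisfies*
$$v^*(x_0)-v^f(x_0)\le e_k+4t^{-\bar\lambda}.$$

*Proof.* We first show that, for all finite $F$ and $G$,
$$U_F(x_0)-U_{F\cup G}(x_0)\le2\sup_\xi\mu_\xi(G), \tag{3.5}$$
$$L_{F\cup G}(x_0)-L_F(x_0)\le2\,\nu_F^-(G)^{\bar\lambda}. \tag{3.6}$$

For (3.5), let $g=U_F-U_{F\cup G}$. Let $\xi$ select a law $q_x\in\mathcal K_{x,f_F^+(x)}$ minimizing $q\cdot U_{F\cup G}$. For $x\in F$ and $a=f_F^+(x)$,
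$$U_F(x)\le(1-\beta)r(x,a)+\beta q_x\cdot U_F,\qquad U_{F\cup G}(x)\ge(1-\beta)r(x,a)+\beta q_x\cdot U_{F\cup G}.$$
Thus $g(x)\le\beta q_x\cdot g$ on $F$, while $g\le2\cdot\mathbf 1_G$ outside $F$. Iterating until the chain leaves $F$ gives $g(x_0)\le2\mu_\xi(G)$.

For (3.6), let $g=L_{F\cup G}-L_F$. For $x\in F$, an action $a$ attaining the maximum in $TL_{F\cup G}(x)$ gives $g(x)\le\beta q_{xa}\cdot g$. Let $h(x)$ be the probability that the chain defining $\nu_F^-$, started at $x$, has its first state outside $F$ in $G$. Then $h=\mathbf 1_G$ outside $F$, and $q_{xa}\cdot h\le m\,h(x)$ on $F$. By concavity and $\beta m^{\bar\lambda}\le1$,
$$\beta\,q_{xa}\cdot h^{\bar\lambda}\le\beta\,(m\,h(x))^{\bar\lambda}\le h(x)^{\bar\lambda}.$$
The comparison principle applied to $g-2h^{\bar\lambda}$ proves (3.6).

By Lemma 3.1, some $j<tk$ has $\nu_j(G)\le1/t$, so that $\nu_{F_j}^\pm(G)\le2/t$. For the set $F_j$, the right side of (3.5) is at most $6\Psi(t)$ by (3.2), and the right side of (3.6) is at most $4t^{-\bar\lambda}$. Monotonicity (2.3) now gives (3.4). The bound on $\Delta$ follows because $t^{-\bar\lambda}=\max\{1/t,t^{-\lambda}\}\le\Phi(t)$.

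Finally, the Bellman operator of $f$ maps $L_F$ to a function that equals $L_F$ on $F$ and is at least $-1$ elsewhere. Hence $v^f\ge L_F$. Combine this with (3.4) and $v^*\le U_G$. $\square$

Next we show that the remainder is of the right order for every ambiguity class.

**Theorem 3.2.** *For every $t$,*
$$\frac{\beta^3}{6}\,\Phi(t)\le\liminf_{k\to\infty}\mathcal R(k,tk)\le\sup_k\mathcal R(k,tk)\le10\,\Phi(t).$$
*The lower bound holds even if the supremum is restricted to models with $e_k=0$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound we use models in which every nonabsorbing state has reward $1$. We call $1-v$ the *loss*. An absorbing state can be given any loss in $[0,2]$. At any other state, the loss $g$ satisfies $g(x)=\beta\min_a\sup_{q\in\mathcal K_{xa}}q\cdot g$. The function $U_F$ assigns loss $0$ to unread states, and $L_F$ assigns them loss $2$. Unless specified otherwise, all actions at a state have the same effect, and unused states are absorbing with loss $0$.

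*Nature's term.* Fix $0<\delta<\beta\Psi(3t)/2$. By Lemma 2.1(ii), there is a code with $3t$ messages and $s_j(o)\ge\delta$ for all $j$. At $x_0$, action $1$ leads to $o$. Every other action leads to an absorbing state $z$ of loss $\beta\delta$. Each terminal moves by $\mathcal D_{2w}$ to its own $2w$ absorbing children, where
$$w=\lfloor(k-|V|-3)/2\rfloor.$$
For large $k$ we have $tk<3tw$.

Run the scheme with all children having loss $0$. After $tk$ reads, some terminal $j$ has at least $w$ unread children. Change their losses to $2$. The scheme reads the same set $F$ in the new model, and $U_F(x_0)=1$.

In the new model, let $G$ consist of $x_0$, $z$, the nodes of the code, terminal $j$ and its children. Then $|G|\le k$. Under $U_G$, terminal $j$ has loss at least $\beta$, because $\mathcal D_{2w}$ contains the uniform law. Therefore $o$ has loss at least $\beta\delta$, and $U_G(x_0)=1-\beta^2\delta$. The actions leading to $z$ give $L_G(x_0)\ge1-\beta^2\delta$. Hence $e_k=0$ and $\Delta(F)\ge\beta^2\delta$. Since $\Psi(3t)\ge\Psi(3)\Psi(t)\ge\Psi(t)/3$, letting $\delta$ increase proves the lower bound $\beta^3\Psi(t)/6$.

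*The controller's term.* If $\lambda\ge1$, then $\Phi=\Psi$ and we are done. Otherwise let $d$ be the least integer with $m^d\ge3t$. Take a deterministic $m$-ary tree of depth $d$ rooted at $x_0$, in which the action selects the successor. Each leaf moves by $\mathcal D_{2w}$ to its own $2w$ absorbing children, where now $w=\lfloor(k-d-1)/2\rfloor$. For large $k$ we have $tk<m^dw$.

Answer the scheme as follows. At each leaf, the first $w$ children that are read have loss $0$, and later ones have loss $2$. After $tk$ reads, some leaf has fewer than $w$ children read. Give all children of this leaf loss $0$, and give all other unread children loss $2$. This defines a model consistent with the answers.

The path to the chosen leaf, together with its children, is a set $G$ with $|G|\le k$ and $L_G(x_0)=1$. Hence $v^*(x_0)=1$ and $e_k=0$. Under $L_F$, at least half of the children of every leaf have loss $2$, so every leaf has loss at least $\beta$. Therefore
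$$\Delta(F)\ge\beta^{d+1}\ge\beta^2(3t)^{-\lambda}\ge\beta^2t^{-\lambda}/3.\qquad\square$$

**Remark 3.1.** In these models many states attain the a priori bound $1$. Ties of this kind are a familiar obstacle to optimality in heuristic search [9]. They are not the cause here when nature can suppress a transition.

Suppose $\mathfrak K$ contains a *switch*: a set on $\{\text{open},\text{shut}\}$ that contains the Dirac law at "shut" and a law with mass $\theta'>0$ at "open". Every class in (2.1), except the ratio class with $C=1$, contains one. Let "shut" lead to a new absorbing state of loss $0$. In the first model, put a switch in front of every terminal and multiply the loss of $z$ by $\beta\theta'$. In the second, make the initial state a switch in front of the tree. Add the new states to $G$, reduce $w$ accordingly, and multiply all rewards by some $\eta\in(0,1]$.

Nature can now keep the chain inside $G$: it shuts all switches but the $j$th in the first model, and the only switch in the second. Thus $e_k=0$ still holds. The lower bound, multiplied by $\eta\beta\theta'$, therefore holds for models with $|r|\le\eta$, with the boundary values still equal to $\pm1$.

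We now express the exponent $\sigma$ through one-step quantities. For $0<u<1$, put $\alpha=1/(1-u)$ and
$$N(u)=\sup\ \sum_{y\in Y}\Big(\sum_i\pi_i\,q_i(y)^\alpha\Big)^{1/\alpha}.$$
The supremum runs over finite sets $Y$, sets $Q\in\mathfrak K(Y)$, finite families $q_i\in Q$ and probability vectors $\pi$. The number $u^{-1}\log N(u)$ is the supremum of the Rényi capacities of order $\alpha$ of these sets [8]. The next result is a discounted, variable-length counterpart of the strong converse exponent of Arimoto [1] and Dueck and Körner [10].

**Theorem 3.3.** *With the convention $\sup\emptyset=0$,*
$$\sigma=\sup\{u\in(0,1):\beta N(u)\le1\}.$$

*Proof.* Suppose $\beta N(u)\le1$. In a code, compute the vectors $s(x)=(s_j(x))_{j\le t}$ by value iteration, starting from zero at the nodes. We claim that every iterate satisfies $\|s(x)\|_{1/u}\le1$ for all $x$. This holds initially, and it always holds at the terminals. For the inductive step, let $q_j\in Q_x$ be the maximizer for message $j$, and let $b\ge0$ have $\|b\|_\alpha=1$. Hölder's inequality gives
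$$\sum_jb_j\,\beta\,q_j\cdot s_j\le\beta\sum_y\Big(\sum_jb_j^\alpha q_j(y)^\alpha\Big)^{1/\alpha}\|s(y)\|_{1/u}\le\beta N(u)\le1.$$
The claim follows by duality of norms. Passing to the limit gives $\Psi(t)\le t^{-u}$, and so $u\le\sigma$.

Conversely, let $0<u<\sigma$, and fix $Y,Q,(q_i),\pi$ as in the definition of $N(u)$. Put $\Lambda=\beta\sum_y(\sum_i\pi_iq_i(y)^\alpha)^{1/\alpha}$. We must show that $\Lambda\le1$. Let $I_1,\dots,I_H$ be independent with law $\pi$. For $\mathbf y\in Y^H$ put
$$X(\mathbf y)=\beta^H\prod_{l=1}^Hq_{I_l}(y_l),\qquad\text{so that}\qquad\sum_{\mathbf y}\|X(\mathbf y)\|_{L^\alpha}=\Lambda^H.$$
Let $X_1,\dots,X_K$ be independent copies of the family $X$. Build a code from the tree of depth $H$ with the set $Q$ at each node, sending the word $\mathbf y$ to a terminal $j$ that maximizes $X_j(\mathbf y)$. This gives
$$\sum_{\mathbf y}\mathbb E\max_{j\le K}X_j(\mathbf y)\le K\Psi(K)\le K^{1-\sigma}. \tag{3.7}$$

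Let $Z\ge0$ be a bounded random variable, with nonincreasing rearrangement $Z^*$ on $(0,1)$ and independent copies $Z_j$. The maximum of $2^i$ copies is at least $Z^*(2^{-i})$ with probability at least $1-e^{-1}>1/2$. Splitting $(0,1)$ into dyadic intervals therefore yields
$$\|Z\|_{L^\alpha}\le\sum_{i\ge1}2^{-i/\alpha}Z^*(2^{-i})\le2\sum_{i\ge1}2^{-i/\alpha}\,\mathbb E\max_{j\le2^i}Z_j.$$
Apply this to each $X(\mathbf y)$ and use (3.7). We obtain $\Lambda^H\le2\sum_{i\ge1}2^{-i(\sigma-u)}$. The right side is finite and does not depend on $H$, so $\Lambda\le1$. $\square$

The models of Theorem 3.2 do not defeat randomized schemes, which can test a terminal by sampling a few of its children. Concatenated codes do, because each terminal can be reached from only a few of their nodes.

**Theorem 3.4.** *For every $u>\min\{\sigma,\lambda\}$ there are constants $c,c'>0$, depending only on $u,\beta,m$ and $\mathfrak K$, such that*
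$$c\,(t\log t)^{-u}\le\mathcal R^{\rm ran}(k,tk)\le10\,t^{-\min\{\sigma,\lambda\}}\qquad\text{for all }t\ge2,\ k\ge c'\log t.$$
*The lower bound again holds for models with $e_k=0$.*

*Proof.* The upper bound follows from Theorem 3.1 and Lemma 2.1(i).

For the lower bound, consider $\ell$ groups of $J$ states. In each group, one state is marked, uniformly and independently. Suppose the marks affect only the data at the marked states. We claim that $n$ reads find at most $2n/J$ marks in expectation.

To see this, fix a group, and condition on the scheme's random choices and on the other marks. Until it finds the mark, the scheme follows a fixed list of $b\le J$ states of the group. It succeeds with probability $b/J$. Its expected number of reads in the group is at least $\sum_{i=1}^b(J-i+1)/J\ge b/2$. Summing over the groups proves the claim. By Markov's inequality,
$$n\le\theta\ell J/4\quad\Longrightarrow\quad\mathbb P(\text{at most }\theta\ell\text{ marks are read})\ge1/2. \tag{3.8}$$
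We keep the conventions on losses from the proof of Theorem 3.2.

*The case $u>\sigma$.* By Lemma 2.1, for some $K\ge2$ there is a code with $K$ messages, each with success at least $K^{-u}$. Let $c_0$ be its number of nodes. Its $d$-fold concatenation has $J=K^d$ terminals, each with success at least $\delta=J^{-u}$. Each terminal can be reached from at most $c_0d$ nodes.

Take $\ell$ copies of the concatenation, make their terminals absorbing, and mark one terminal in each copy. A marked terminal with success $s$ gets loss $\delta/s\le1$. Unmarked terminals get loss $0$. The start of every copy then has loss exactly $\delta$. At $x_0$, action $1$ moves by $\mathcal D_\ell$ to these starts, and the other actions lead to an absorbing state $z$ of loss $\delta$. Thus $v^*(x_0)=1-\beta\delta$.

Let $G$ consist of $x_0$, $z$, the marks, and the nodes from which a mark can be reached. All other states have loss $0$, so $U_G=v^*$. The state $z$ gives $L_G(x_0)=v^*(x_0)$. Hence $\Delta(G)=0$, and $|G|\le c_1d\ell$ with $c_1=c_0+3$.

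Suppose $F$ contains at most $\theta\ell$ marks. Under $U_F$, the starts of the corresponding copies have loss at most $\delta$, and the other starts have loss $0$. By (A3), $U_F(x_0)\ge1-\beta(1-\theta)\delta$. Therefore $\Delta(F)\ge\beta\theta J^{-u}$.

*The case $u>\lambda$.* Put $K=m$ and $J=m^d$. Let $x_0$ move by $\mathcal D_\ell$ to the roots of $\ell$ deterministic $m$-ary trees of depth $d$, in which the action selects the successor. The leaves are absorbing. One marked leaf in each tree has loss $0$, and the others have loss $2$. The paths from $x_0$ to the marks form a set $G$ with $L_G(x_0)=1$. Hence $\Delta(G)=0$, and $|G|\le c_1d\ell$ with $c_1=3$.

If the mark of a tree is unread, its root has loss at least $2\beta^d=2J^{-\lambda}$ under $L_F$. So if $F$ contains at most $\theta\ell$ marks, the uniform law in $\mathcal D_\ell$ gives $\Delta(F)\ge2\beta(1-\theta)J^{-u}$.

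*Choice of parameters.* In either case, let $d$ be the least positive integer with $K^d\ge8c_1dt/\theta$. Then $d=O(\log t)$ and $J=O(t\log t)$. For $k\ge c_1d$, put $\ell=\lfloor k/(c_1d)\rfloor$. Then $e_k=0$ for every marking, and $tk\le2c_1dt\ell\le\theta\ell J/4$. By (3.8), the expected error, averaged over markings, is at least a constant times $J^{-u}$. The same bound then holds for some fixed marking. $\square$

## 4 Divergence Balls

Lemma 3.2 does not come with an efficient procedure. For the first three classes in (2.1), it can be replaced by one linear system. Let $\nu_F^+$ be the undiscounted exit law from $F$ of the *nominal* chain under the policy $f_F^+$, and keep the rest of the scheme unchanged. We call the result the *nominal scheme*. It does not depend on $t$ or $k$.

Define $\psi$ on $[0,1]$, with $\psi(0)=0$, by
$$\psi(s)=\begin{cases}s^{\gamma},\quad \gamma=\dfrac{\log(1/\beta)}{\log\max\{C,1/\beta\}},&\text{for ratio balls},\\[2ex] s^{\gamma},\quad \gamma=\dfrac{\log(1/\beta)}{\log\max\{1+\rho,1/\beta^2\}},&\text{for }\chi^2\text{ balls},\\[2ex] \dfrac{b}{b+\log(1/s)},\quad b=\dfrac{\rho+2}{1-\beta},&\text{for Kullback–Leibler balls}.\end{cases}$$
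In each case $\psi$ is increasing and concave, and $\psi(1)=1$. Concavity in the last case uses $b\ge2$.

**Theorem 4.1.** *For each of these three classes there is $c>0$, depending only on $\beta$ and the radius, such that*
$$c\,\psi(1/t)\le\Psi(t)\le\psi(1/t)\qquad\text{for all }t.$$
*For every model, the nominal scheme satisfies*
$$\Delta(F_n)\le\min_{1\le k\le n}\big\{e_k+4\psi(k/n)+4(k/n)^{\bar\lambda}\big\}\qquad\text{for all }n. \tag{4.1}$$
*For total variation balls, $\beta\rho\le\Psi(t)\le1$.*

*Proof.* We first show that, if $q$ is in the ball around $p$ and $0\le h\le1$, then
$$\beta\,q\cdot\psi(h)\le\psi(p\cdot h). \tag{4.2}$$
For ratio balls, $q\cdot h^\gamma\le(q\cdot h)^\gamma\le C^\gamma(p\cdot h)^\gamma$, and $\beta C^\gamma\le1$. For $\chi^2$ balls we have $\gamma\le1/2$, so the Jensen and Cauchy–Schwarz inequalities give
$$q\cdot h^\gamma\le(q\cdot\sqrt h)^{2\gamma}\le(1+\rho)^\gamma(p\cdot h)^\gamma,$$
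and $\beta(1+\rho)^\gamma\le1$.

For Kullback–Leibler balls, put $s=p\cdot h$. If $s=0$, then $h=0$ almost surely under $q$. Otherwise let $X=\log\max\{1,h/s\}$, so that $0\le X\le\log(1/s)$. Then
$$\psi(h)\le\frac{b}{b+\log(1/s)-X}\le\psi(s)\Big(1+\frac Xb\Big).$$
The entropy inequality gives $q\cdot X\le\rho+\log(p\cdot e^X)\le\rho+\log2$. Hence $\beta q\cdot\psi(h)\le\beta(2-\beta)\psi(s)\le\psi(s)$, which proves (4.2).

Now fix $F$, $G$ and a selection $\xi$. Let $g(x)$ be the discounted probability under $\xi$ of leaving $F$ through $G$, starting from $x$. Let $h(x)$ be the undiscounted nominal probability of the same event. By (4.2), the comparison principle applies to $g-\psi(h)$, and so
$$\mu_\xi(G)\le\psi(\nu_F^+(G)).$$
If $|G|\le k$, Lemma 3.1 gives $j<n$ with $\nu_{F_j}^\pm(G)\le2k/n$. Then (3.5), (3.6), (2.3) and concavity give (4.1).

In a code, the same comparison gives $s_j(o)\le\psi(h_j)$, where $h_j$ is the nominal probability of reaching terminal $j$. Since $\sum_jh_j\le1$, concavity gives $\Psi(t)\le\psi(1/t)$.

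For the lower bounds we may assume $t\ge2$. For ratio balls with $\beta C\le1$, we have $\Psi(t)\ge1/t=\psi(1/t)$. If $\beta C>1$, put $H=\lceil\log t/\log C\rceil$. For each message $j$ and each step $l\le H$, choose an arc $I_{jl}$ of length $1/C$ on the circle $\mathbb R/\mathbb Z$. The endpoints cut the circle into finitely many cells, and we let $p$ give each cell its length.

Take the tree of depth $H$ with the ball around $p$ at every node. Nature sends $j$ by conditioning $p$ on $I_{jl}$ at step $l$. A word of cells that lies in some box $B_j=\prod_lI_{jl}$ is sent to one such terminal $j$, and other words are sent anywhere. Then
$$\sum_js_j(o)\ge\beta^HC^H\operatorname{vol}\Big(\bigcup_jB_j\Big).$$
If the arcs are placed independently and uniformly, the expected volume is $1-(1-C^{-H})^t\ge tC^{-H}/2$, because $tC^{-H}\le1$. Hence $\Psi(t)\ge\beta^H/2\ge\beta t^{-\gamma}/2$.

For the other classes, take a single node whose nominal law $p$ is uniform on the $t$ terminals. Let nature send $j$ with the law $(1-a)p+a\mathbf 1_{\{j\}}$, which gives $\Psi(t)\ge\beta a$. We may take $a=\min\{1,\sqrt{\rho/t}\}$ for $\chi^2$ balls, $a=\min\{1,\rho/\log t\}$ for Kullback–Leibler balls, and $a=\rho$ for total variation balls. This leaves only $\chi^2$ balls with $\gamma<1/2$. Such a ball contains the ratio ball with $C=1+\rho$, to which the previous construction applies. $\square$

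Together with Theorem 3.2, this proves the table in the introduction. We close with the setting of [17].

**Example 4.1.** Consider ratio balls with arbitrary $C\ge1$ and $0<\beta<1$. As $G$ increases to $S$, the functions $U_G$ and $L_G$ converge monotonically. For a ball with centre $p$,
$$\Big|\inf_qq\cdot u-\inf_qq\cdot u'\Big|\le C\,p\cdot|u-u'|.$$
By dominated convergence, both limits are fixed points of $T$. Thus $e_k\to0$, and by (4.1) the nominal scheme converges for every model.

In particular, $\beta C<1$ is not needed for convergence. The two-state chain offered as a counterexample in [17, Example 3.1] has costs $2$ and $0$, with $\beta=1/2$ and $C=2$. Its unnormalized value is finite: it solves $v(0)=2+v(0)/2$, so $v(0)=4$.

The threshold $\beta C=1$ does have an exact meaning. If $\beta C\le1$, then $\Psi(t)=1/t$, just as without ambiguity. If $\beta C>1$, then $\Psi(t)$ has the larger order $t^{-\log(1/\beta)/\log C}$. Hence, to come within $\varepsilon$ of the best $k$-state error on every model, a deterministic scheme needs
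$$\Theta\Big(k\,\varepsilon^{-\log\max\{C,\ m,\ 1/\beta\}/\log(1/\beta)}\Big)$$
states, for small $\varepsilon$ and for $k$ large in terms of $\varepsilon$. The implied constants depend on $\beta$, $C$ and $m$. The nominal scheme attains this order without knowing $k$ or $\varepsilon$.
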